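# Approximating the Margin of LatentSVDD: Tight Bounds for Few and for Many Latent States

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent support vector data description (LatentSVDD) is trained by a local method with no guarantee relative to the global optimum. We study the best guarantee possible in polynomial time. The setting is $n$ unit vectors of unrestricted dimension, the multi-class joint feature map with $K\ge2$ states, and regularization constant $1/m$ for an integer $1\le m\le n/2$. We measure a solution by its margin, whose square is the improvement over the trivial ball. A randomized algorithm approximates the margin within a factor $O(\sqrt K\,\alpha_K)$, where

$$\alpha_K=\max\Big\{(n/m)^{1/(K-1)},\ (n/\sqrt m)^{1/K}\Big\},$$

and within $O(\sqrt{\log n})$ once $K\ge\log_2 n$. We prove matching lower bounds. The factor $\alpha_K^{1-\varepsilon}$ is NP-hard for every fixed $K$ and $\varepsilon\in(0,1)$, and a factor of order $\sqrt{\log n}$ is NP-hard however many states are allowed. Both bounds hold even for algorithms that compete only with the best two-state model. As a special case, the furthest hyperplane problem is NP-hard to approximate within $n^{1-\varepsilon}$.

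## 1 Introduction

Görnitz et al. [1] detect systematic label noise by fitting a ball to the data, while allowing each point to choose a latent state:

$$\min_{c,R}\ R^2+C\sum_{i=1}^n\max\Big(0,\ \min_{z\in\{1,\dots,K\}}\|c-\Psi(x_i,z)\|^2-R^2\Big).\tag{1}$$

The inner minimum makes the problem non-convex. Their difference-of-convex (DC) algorithm has a local convergence guarantee, whereas their generalization analysis concerns a global minimizer.

How far can the local guarantee be strengthened? A complete answer has to account for two parameters:

1. the number of states $K$, which enlarges the search space but also gives an algorithm more freedom;
2. the constant $C$, which governs how many points may fall outside the ball.

The closest earlier results concern the *furthest hyperplane problem*, in which one maximizes $\min_i|\langle w,x_i\rangle|$ over unit vectors $w$. It corresponds to two states, symmetric data and no outliers. Semidefinite programming approximates it within $O(n)$, as shown by Luo et al. [2]. The rank reduction theorem of So, Ye and Zhang [3] extends this rounding to several vectors. Karnin et al. [4] proved that the problem has no polynomial-time approximation scheme unless P = NP. To our knowledge, their constant factor is the strongest hardness result for it. Hardness is also known for separating two labeled classes by a polytope [5, 6], but these results concern the error or the number of facets.

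In this paper we treat (1) with unit-norm features and the joint feature map used in the experiments of [1]. Our main contributions are two lower bounds. The first identifies the exponent of the best approximation factor for each fixed $K$. The second shows that a factor of order $\sqrt{\log n}$ remains when the number of states is unlimited. An algorithm based on [2, 3], with an additional step for outliers, shows that both are tight. For the furthest hyperplane problem, this raises the known hardness factor from a constant to $n^{1-\varepsilon}$.

## 2 Learning Methodology

The input consists of unit vectors $x_1,\dots,x_n\in\mathbb R^d$, with repetitions allowed. We take $\Psi(x,z)=x\otimes e_z$ and $C=1/m$ for an integer $1\le m\le n/2$. A model is thus a tuple $w=(w_1,\dots,w_K)$ of vectors, with $\|w\|^2=\sum_z\|w_z\|^2$.

The *score* of a point $x$ is $\max_z\langle w_z,x\rangle$. Let $L_m$ denote the sum of the $m$ smallest entries of a vector, and define the *margin* by

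$$\operatorname{mar}(w):=\frac1m L_m\Big(\big(\max_z\langle w_z,x_i\rangle\big)_{i\le n}\Big),\qquad \gamma_K:=\max_{\|w\|\le1}\operatorname{mar}(w).$$

Adding a zero vector as a new state lowers no score. Hence $0\le\gamma_2\le\gamma_3\le\dots\le\gamma_\infty:=\sup_K\gamma_K\le1$. We call the case $m=1$ the *hard margin*.

Minimizing (1) over $R$ gives the mean of the $m$ largest squared distances, which equals

$$1+\|c\|^2-2\operatorname{mar}(c).$$

The trivial center $c=0$ has value $1$, and by homogeneity the optimum is $1-\gamma_K^2$. Approximating the margin within a factor $f$ is therefore equivalent to obtaining a $1/f^2$ fraction of the best possible improvement over $c=0$.

Our algorithm has four steps.

**Step 1:** SEMIDEFINITE RELAXATION

**Step 2:** REINFORCEMENT OF THE WEAKEST POINTS

**Step 3:** ROUNDING TO $K$ STATES

**Step 4:** EVALUATION

### 2.1 Step 1: Semidefinite Relaxation

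For $W\succeq0$ with $\operatorname{tr}W\le1$, put

$$s_i(W):=\sqrt{x_i^\top Wx_i},\qquad F(W):=L_m(s(W)).$$

Maximizing the concave function $F$ is a semidefinite program, because $L_m(s)=\max_\tau\{m\tau-\sum_i\max(0,\tau-s_i)\}$. For $m=1$ this is the relaxation of [2, 4].

The choice $W=\sum_zw_zw_z^\top$ shows that the optimum is at least $m\gamma_\infty$. The choice $W=I/d$ shows that it is at least $m/\sqrt d$. So we can compute, in polynomial time, a feasible $W$ that attains half of the optimum.

### 2.2 Step 2: Reinforcement of the Weakest Points

The relaxation may give almost $m$ points the value zero, leaving little room for rounding errors. We sort the points so that $s_1(W)\le\dots\le s_n(W)$ and set

$$W':=\frac12W+\frac1{2m}\sum_{i\le m}x_ix_i^\top.\tag{2}$$

### 2.3 Step 3: Rounding to $K$ States

We draw $K$ Gaussian vectors with covariance $W'$ and subtract their mean. This makes every score nonnegative.

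**Algorithm 1** Approximation algorithm for LatentSVDD

> **input** $x_1,\dots,x_n$, $K$, $m$
> compute a feasible $W$ with $F(W)\ge\frac12\max F$
> form $W'$ as in (2)
> draw independent $g_1,\dots,g_K\sim\mathcal N(0,W')$
> set $w_z:=g_z-\frac1K\sum_{z'}g_{z'}$ and $\widehat w:=w/\|w\|$
> **return** $\widehat w$ and the center $c:=\operatorname{mar}(\widehat w)\,\widehat w$

### 2.4 Step 4: Evaluation

We compare the output with the best model having any number of states. Throughout, $\alpha_K=\max\{(n/m)^{1/(K-1)},(n/\sqrt m)^{1/K}\}$.

**Theorem 1** (Approximation guarantee). *For every $K\ge2$, with probability at least $1/2$,*

$$\operatorname{mar}(\widehat w)\ \ge\ \frac{\gamma_\infty}{1024\sqrt K\,\alpha_K}.$$

*If $n\ge4$ and $K\ge\log_2n$, using only $\lceil\log_2n\rceil$ of the states gives a factor $O(\sqrt{\log n})$.*

The proof is in the supplemental material. Repetition increases the success probability, and any descent method started from $c$ keeps the guarantee.

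## 3 Theoretical Analysis

We now show that Theorem 1 is essentially optimal. In this section $m=m(n)$ is any integer function, computable in time polynomial in $n$, with $1\le m(n)\le n/2$.

We first recall the problem from which we reduce. A *Label Cover* instance consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The *value* is the largest fraction of edges that one labeling satisfies. The size $N$ of the instance bounds $|U|+|V|$, $|E|$ and $|\Sigma|$.

**Theorem 2** (Hardness of Label Cover). *It is NP-hard to distinguish value $1$ from value at most $\delta$ in each of the following cases:*

*(a) $\delta>0$ is any constant, and $|\Sigma|$ is a constant depending on $\delta$* [7, 8];

*(b) $\delta=(\log N)^{-b}$ for any constant $b>0$* ([10], building on [9]).

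Our first result concerns a fixed number of states.

**Theorem 3** (Lower bound for few states). *Fix $K\ge2$ and $\varepsilon\in(0,1)$. Given $n$ unit vectors and a number $\gamma>0$, it is NP-hard to distinguish*

$$\gamma_2\ge\gamma\qquad\text{from}\qquad\gamma_K<\gamma/\alpha_K^{1-\varepsilon}.$$

*Sketch of Proof.* As in [5], we encode the maps $\pi_e$ as linear equations and project the data onto their solution space. A model then assigns a matrix with $K-1$ rows to each vertex. Either some data point is almost in the kernel of such a matrix, and the hard margin is small, or every matrix singles out between one and $K-1$ labels. In the second case, these labels satisfy too many edges. □

The full proof, given in the supplement, rests on the next lemma. Call a column index $a$ *exposed* in a matrix $Y$ if the row space of $Y$ contains a vector $r$ with $\|r-e_a\|_1<1$.

**Lemma 4** (Kernel lemma). *Let $k,q,G$ be positive integers and $A:=2q^2(k+1)$. Let $\mathcal T$ be the set of $t\in(\frac1G\mathbb Z)^q$ that have at most $k$ non-integer entries and satisfy $1\le|t_a|\le A$ for all $a$. Then $|\mathcal T|\le(4A)^qG^k$, and for every $Y\in[-2,2]^{k\times q}$:*

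*(i) at most $k$ indices are exposed;*

*(ii) if no index is exposed, then $\|Yt\|_\infty\le2k/G$ for some $t\in\mathcal T$.*

Only $k=K-1$ coordinates need the fine grid, however large the alphabet is. This is the source of the exponent $1/(K-1)$.

When the number of states is unlimited, there is no rank bound, and we can use only the norm of the model.

**Theorem 5** (Lower bound for any number of states). *There is an absolute constant $\kappa>0$ such that, given $n$ unit vectors with $n$ sufficiently large and a number $\gamma>0$, it is NP-hard to distinguish*

$$\gamma_2\ge\gamma\qquad\text{from}\qquad\gamma_\infty<\frac{\gamma}{\kappa\sqrt{\log n}}.$$

*Sketch of Proof.* As in the set cover reduction of Lund and Yannakakis [11], a data point assigns each label of an edge to exactly one endpoint. We also attach signs. If the value is small, then on some edge the model puts the weight of the two endpoints on essentially different labels. We can then choose endpoints and signs so that the contributions to all states nearly cancel at once. □

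Trying all choices would take superpolynomial time. The next lemma, also proved in the supplement, gives a list of choices that has polynomial size when $T\approx\log N$.

**Lemma 6** (Selection lemma). *Let $T\ge4$ be an integer and $J$ the power of two in $[T^3,2T^3)$. In time $2^{O(T)}$ one can list a set $\mathcal S$ of pairs $(t,t')$ of vectors in $\{-1,0,1\}^J$, each with $|t_j|+|t_j'|=1$ for all $j$, that has the following property. For every $K$ and all $y_j,y_j'\in\mathbb R^K$ with*

$$\sum_{j\le J}\big(\|y_j\|^2+\|y_j'\|^2\big)\le1,\qquad\sum_{j\le J}\|y_j\|^2\|y_j'\|^2\le T^{-3},$$

*some $(t,t')\in\mathcal S$ satisfies $\big\|\sum_j(t_jy_j+t_j'y_j')\big\|_\infty\le600/\sqrt T$.*

The margin of a given model is easy to compute. Theorems 3 and 5 therefore rule out the corresponding approximation factors for deterministic polynomial-time algorithms unless P = NP, and for randomized ones unless NP ⊆ BPP.

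The hard instances have growing dimension and margins that tend to zero. The theorems thus concern the relative improvement over the trivial ball. They do not exclude approximating the value of (1) within a fixed additive error.

## 4 Examples

### 4.1 The Twelve-State Model

The two terms of $\alpha_K$ are equal at $m=n^{2/(K+1)}$, so the dependence on the regularization changes there. The experiments of [1] use $K=12$. For this model, and assuming NP ⊄ BPP, the infimum of the exponents $\eta$ for which a factor $O(n^\eta)$ is achievable is as follows.

| Outlier budget $m=1/C$ | Exponent |
|---|---|
| $1$ | $1/11$ |
| $\Theta(n^a)$, $0\le a\le2/13$ | $(1-a)/11$ |
| $\Theta(n^a)$, $2/13\le a<1$ | $(2-a)/24$ |
| $\lfloor\nu n\rfloor$, fixed $0<\nu\le1/2$ | $1/24$ |

In particular, a polynomial factor remains even when a constant fraction of the points may be outliers.

### 4.2 The Furthest Hyperplane Problem

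Let $\theta:=\max_{\|w\|=1}\min_i|\langle w,x_i\rangle|$.

**Corollary 7.** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $\theta$ within $n^{1-\varepsilon}$.*

*Proof.* Take $K=2$ and $m=1$, so that $\alpha_K=n$. The data sets in the proof of Theorem 3 are then closed under negation. It suffices to show that $\theta=\sqrt2\gamma_2$ for such sets. The model $(w,-w)/\sqrt2$ gives $\gamma_2\ge\theta/\sqrt2$. Conversely, an optimal model satisfies $|\langle w_1-w_2,x_i\rangle|\ge2\gamma_2$ for all $i$, and $\|w_1-w_2\|\le\sqrt2$. □

Since $\min\{\|w\|^2:\langle w,x_i\rangle^2\ge1\ \forall i\}=\theta^{-2}$, the exponent in the $O(n^2)$ guarantee of [2] for this real quadratic program is also optimal.

## 5 Conclusion

For unit-norm data and the multi-class joint feature map, we determined how far the local guarantee of [1] can be improved in polynomial time, assuming NP ⊄ BPP. The best factor for the margin is $\alpha_K$, up to an arbitrarily small power of $n$, when $K$ is fixed. It is $\Theta(\sqrt{\log n})$ when $K\ge\log_2n$. Both statements hold for outlier budgets $1\le m\le n/2$.

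Our bounds do not match when $K$ tends to infinity more slowly than $\log n$. The structured latent spaces suggested in [1], such as trees and hidden Markov models, also remain open.

# Supplemental Material

## A Proofs

We describe all constructions over the reals. Margins are 1-Lipschitz in the data points, and all gaps below are at least inverse polynomial. The points may therefore be replaced by nearby rational unit vectors of polynomial bit length. In the reductions we assume that $N$ exceeds a suitable constant.

### A.1 The Algorithm

The rounding step requires a small-ball estimate.

**Lemma A.1.** *Let $\zeta_1,\dots,\zeta_K$ be independent standard Gaussians with average $\bar\zeta$, and let $k:=K-1\ge1$. Then $\mathbb P(\max_z\zeta_z-\bar\zeta\le\tau)\le(2\tau)^k$ for all $\tau\ge0$.*

*Proof.* The vector $(\zeta_z-\bar\zeta)_z$ is a standard Gaussian on the hyperplane $\sum_zy_z=0$, so its density there is at most $(2\pi)^{-k/2}$. The event is a simplex congruent to $\{u\ge0:\sum_zu_z=K\tau\}$, whose volume is $\sqrt K(K\tau)^k/k!$. Since $K!\ge\sqrt{2\pi K}(K/e)^K$, the probability is at most $(e/\sqrt{2\pi})^K\tau^k$. Finally, $e/\sqrt{2\pi}<\sqrt2$ and $K\le2k$. □

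*Proof of Theorem 1.* Write $k=K-1$, $s_i=s_i(W)$ and $F=F(W)\ge m\gamma_\infty/2$. Then $0<s_m\le1$, and $\rho:=F/s_m$ lies in $[1,m]$. By (2), the numbers $s_i':=s_i(W')$ satisfy

$$s_i'\ge s_i/\sqrt2\quad\text{for all }i,\qquad s_i'\ge1/\sqrt{2m}\quad\text{for }i\le m.$$

The score of $x_i$ under the unnormalized model $w$ is $s_i'Q_i$, where $Q_i\ge0$ has the distribution in Lemma A.1. By Markov's inequality, each of the following events fails with probability at most $1/8$:

(a) at most $\rho/2$ indices have $Q_i\le(\rho/n)^{1/k}/32$;

(b) at most $m/4$ indices $i\le m$ have $Q_i\le1/64$;

(c) at most $m/4$ indices have $Q_i\le(m/n)^{1/k}/64$;

(d) $\|w\|^2\le8K$.

Assume that all four hold, and put $\beta:=(n/\sqrt m)^{1/K}\le\alpha_K$.

Suppose first that $\rho\ge\beta\sqrt m$, so that $n/\rho\le\beta^k$. Take any $m$ indices and remove those counted in (a). The remaining $s_i$ sum to at least $F-s_m\rho/2=F/2$. Hence

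$$m\operatorname{mar}(w)\ge\frac{(\rho/n)^{1/k}}{32}\cdot\frac F{2\sqrt2}\ge\frac F{64\sqrt2\,\alpha_K}.$$

Now suppose that $\rho<\beta\sqrt m$. By (b), (c) and $s_m\le1$, all but at most $m/2$ scores are at least $\frac{s_m}{64\sqrt2}\min\{m^{-1/2},(m/n)^{1/k}\}$. Hence

$$m\operatorname{mar}(w)\ge\frac F{128\sqrt2}\min\Big\{\frac{\sqrt m}\rho,\ \frac m\rho\Big(\frac mn\Big)^{1/k}\Big\}\ge\frac F{128\sqrt2\,\alpha_K}.$$

In both cases, dividing by $\|w\|\le\sqrt{8K}$ gives the claimed bound. For $K=\lceil\log_2n\rceil\ge2$ we have $\alpha_K\le n^{1/(K-1)}\le4$, which gives the last assertion. □

### A.2 From Hard to Soft Margins

Both reductions first produce a hard-margin instance. The following lemma converts it to the prescribed value of $m$.

**Lemma A.2.** *Consider $n_0$ unit vectors with optimal hard margins $\gamma_K^0$. Let $1\le r\le m\le n/2$ be integers with $rn_0\le n/2$. In polynomial time one can construct $n$ unit vectors whose margins with parameter $m$ satisfy, for every $K$,*

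$$r\gamma_K^0\le m\gamma_K\le r\gamma_K^0+\sqrt{m-r}.$$

*Proof.* Take $m-r$ orthonormal vectors in new coordinates. Fill the other positions with copies of the given points, using each at least $r$ times.

Extend an optimal hard-margin model by zeros. The new points have score zero, and any $m$ points include at least $r$ copies of old points. This proves the lower bound.

For the upper bound, let $\|w\|\le1$. Some old point has score at most $\gamma_K^0$. Select $r$ copies of it and all the new points. By Cauchy–Schwarz, the scores of the new points sum to at most $\sqrt{m-r}$. □

### A.3 A Fixed Number of States

*Proof of Lemma 4.* There are at most $2^q$ choices for the set of non-integer positions. Each integer entry has $2A$ possible values, and each other entry has at most $2AG$. This bounds $|\mathcal T|$.

(i) Choose a witness $r_a$ for each exposed index $a$. If $\sum_a\lambda_ar_a=0$ with $\lambda\ne0$, then

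$$\|\lambda\|_1=\Big\|\sum_a\lambda_a(e_a-r_a)\Big\|_1<\|\lambda\|_1,$$

which is impossible. So the witnesses are linearly independent, and there are at most $k$ of them.

(ii) The case $Y=0$ is trivial. Otherwise, choose among the columns $y_a$ a basis $(y_j)_{j\in B}$ of the column space that spans the largest volume. Write $y_a=\sum_{j\in B}c_{ja}y_j$. By Cramer's rule, $|c_{ja}|\le1$.

The matrix $(c_{ja})$ is the product of a left inverse of the basis matrix with $Y$, so its rows lie in the row space of $Y$. Row $j$ agrees with $e_j$ on $B$. Since $j$ is not exposed, $\sum_{a\notin B}|c_{ja}|\ge1$. Thus some $a(j)\notin B$ has $|c_{j,a(j)}|\ge1/q$.

For $a\notin B$, draw $t_a$ independently and uniformly from $\{2q,4q,\dots,2q(k+1)\}$. For $j\in B$, put $t_j:=-\sum_{a\notin B}c_{ja}t_a$. Then $Yt=0$ and $\|t\|_\infty\le A$.

Fix $j\in B$ and condition on all draws except $t_{a(j)}$. The $k+1$ possible values of $t_j$ are at least $2$ apart, so $\mathbb P(|t_j|<1)\le1/(k+1)$. Since $|B|\le k$, some outcome has $|t_j|\ge1$ for all $j\in B$. Round these entries toward zero to multiples of $1/G$. The resulting vector lies in $\mathcal T$ and satisfies $\|Yt\|_\infty\le2k/G$. □

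*Proof of Theorem 3.* Take an instance from Theorem 2(a) with $\delta=1/K$. Put $k=K-1$, $q=|\Sigma|$, and

$$n:=N^{\lceil8K/\varepsilon\rceil},\qquad m:=m(n),\qquad\alpha:=\alpha_K,\qquad G:=\lfloor\alpha/N^2\rfloor.$$

Since $\alpha\ge n^{1/(2K)}$, we have $\alpha^\varepsilon\ge N^4$ and $G\ge\alpha/(2N^2)$. Implied constants in this proof depend only on $K$.

**Construction.** Let $H\subseteq\mathbb R^{(U\cup V)\times\Sigma}$ be the subspace of vectors $f$ such that

$$f(v,b)=\sum_{a:\,\pi_e(a)=b}f(u,a)\qquad\text{for all }e=(u,v)\in E,\ b\in\Sigma.$$

For $u\in U$ and $t\in\mathcal T$, let $x_{u,t}$ be the orthogonal projection of $\sum_at_ae_{u,a}$ onto $H$. Its norm is at most $A\sqrt q$.

If a labeling $\ell$ satisfies all edges, then $w^*:=\sum_{v\in U\cup V}e_{v,\ell(v)}$ belongs to $H$ and has norm at most $\sqrt N$. Moreover,

$$|\langle w^*,x_{u,t}\rangle|=|t_{\ell(u)}|\ge1.\tag{A.1}$$

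So if some $x_{u,t}$ has norm less than $N^{-1/2}$, the value is not $1$. In that case we output a fixed negative instance, namely any symmetric data set with a sufficiently large $\gamma$. Otherwise, the hard-margin instance consists of the points $\pm x_{u,t}/\|x_{u,t}\|$. Their number is $n_0=O(NG^k)=O(\alpha^k/N)$.

**Value $1$.** By (A.1), the two states $\pm w^*/\sqrt{2N}$ give

$$\gamma_2^0\ge\gamma^*:=\frac1{A\sqrt{2qN}}.$$

**Value at most $1/K$.** Let $w$ have $K$ states and $\|w\|\le1$. Projecting each $w_z$ onto $H$ preserves all scores, so we may assume that $w_z\in H$. For each vertex $v$, let $Y_v\in[-2,2]^{k\times q}$ have the entries $w_z(v,a)-w_K(v,a)$, where $z\le k$.

For an edge $e=(u,v)$ we have $Y_v=Y_u\Pi_e$, where $(\Pi_e)_{ab}=1$ if $\pi_e(a)=b$ and $0$ otherwise. Right multiplication by $\Pi_e$ maps $e_a$ to $e_{\pi_e(a)}$ and does not increase the $\ell_1$ norm. Consequently, if $a$ is exposed in $Y_u$, then $\pi_e(a)$ is exposed in $Y_v$.

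Suppose that every $u\in U$ had an exposed label. Assign one to each $u$, and give each $v\in V$ a uniformly random exposed label. By Lemma 4(i), each edge is satisfied with probability at least $1/k>1/K$, a contradiction.

Lemma 4(ii) therefore gives $u$ and $t$ with $|\langle w_z-w_K,x_{u,t}\rangle|\le2k/G$ for all $z$. One of the vectors $\pm x_{u,t}$ has nonpositive inner product with $w_K$, and its score is at most $2k/G$. After normalization,

$$\gamma_K^0\le2k\sqrt N/G=O(N^{5/2}/\alpha).$$

**Passing to $m$.** Put $r:=\min\{m,\lceil\alpha\sqrt m\rceil\}$. If $\alpha=(n/m)^{1/k}$, then $r\alpha^k\le n$. If $\alpha=(n/\sqrt m)^{1/K}$, then $r\alpha^k\le2\sqrt m\,\alpha^K=2n$. In either case $rn_0=O(n/N)\le n/2$, so Lemma A.2 applies. Also $\sqrt{m-r}\le r/\alpha$, because either $r=m$ or $r\ge\alpha\sqrt m$.

Set $\gamma:=r\gamma^*/m$. Value $1$ gives $\gamma_2\ge\gamma$. Value at most $1/K$ gives

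$$\gamma_K\le\frac rm\Big(\gamma_K^0+\frac1\alpha\Big)=O\Big(\frac{\gamma N^3}\alpha\Big)<\frac\gamma{\alpha^{1-\varepsilon}}.\qquad\square$$

### A.4 Any Number of States

We need a weighted form of the partial coloring lemma of Beck and Spencer [12, 13]. We claim no novelty for it and include a proof for completeness. The noise density in the proof is the classical minimizer of Fisher information on an interval.

**Lemma A.3.** *Let $u_1,\dots,u_M\in\mathbb R^K$ have Euclidean norm at most $\Delta>0$, and let $\omega_1,\dots,\omega_M\ge0$. There is $\chi\in\{-1,0,1\}^M$ with*

$$\Big\|\sum_b\chi_bu_b\Big\|_\infty\le\pi\Delta,\qquad\sum_{b:\,\chi_b\ne0}\omega_b\ge\frac18\sum_b\omega_b.$$

*Proof.* Put $D:=\pi\Delta$. Let $\psi(y):=\prod_zD^{-1/2}\cos(\pi y_z/(2D))$ on $[-D,D]^K$, and $\psi:=0$ elsewhere. This function is Lipschitz, and $\int\psi^2=1$. Mixed terms vanish by oddness, so

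$$\int\langle u,\nabla\psi\rangle^2=\frac{\pi^2\|u\|^2}{4D^2}.$$

Integrating along a segment gives $\|\psi(\cdot+u_b)-\psi(\cdot-u_b)\|_{L^2}\le\pi\Delta/D=1$. The densities $p_\pm:=\psi(\cdot\mp u_b)^2$ therefore satisfy $\int\sqrt{p_+p_-}\ge1/2$.

Let $\sigma$ be uniform on $\{\pm1\}^M$ and put $Z:=\sum_b\sigma_bu_b+\xi$, where $\xi$ is independent of $\sigma$ and has density $\psi^2$. Given $Z$, draw an independent copy $\sigma'$ from the conditional law of $\sigma$, and set $\chi:=(\sigma-\sigma')/2$. Almost surely, both signed sums are within $D$ of $Z$ in the maximum norm. Hence $\|\sum_b\chi_bu_b\|_\infty\le D$.

Further conditioning reduces the expected conditional variance, so

$$\begin{aligned}
\mathbb P(\chi_b\ne0)&=\tfrac12\mathbb E\operatorname{Var}(\sigma_b\mid Z)\ \ge\ \tfrac12\mathbb E\operatorname{Var}\big(\sigma_b\mid Z,(\sigma_{b'})_{b'\ne b}\big)\\
&=\int\frac{p_+p_-}{p_++p_-}\ \ge\ \frac12\Big(\int\sqrt{p_+p_-}\Big)^2\ \ge\ \frac18,
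\end{aligned}$$

where the second inequality is Cauchy–Schwarz. Multiplying by $\omega_b$ and summing shows that some outcome has the required weight. □

For a finite set $X$ and a power of two $M$, truncated affine maps over a field of characteristic two form a family of $O((|X|+M)^2)$ maps $X\to\{1,\dots,M\}$. A random member has uniform, pairwise independent values. We call the members *hashes*, and we call hashes into $\{\pm1\}$ *sign maps*. A random sign map $s$ satisfies

$$\mathbb E\Big\|\sum_js(j)y_j\Big\|^2=\sum_j\|y_j\|^2.\tag{A.2}$$

*Proof of Lemma 6.* Put $\mu_i:=(15/16)^i$, and let $I=O(\log T)$ be the least integer with $\mu_I\le1/T$. For $0\le i<I$, let $M_i$ be the power of two in $[T\sqrt{\mu_i},2T\sqrt{\mu_i})$. Then

$$\mu_i^2/M_i\ge\mu_i^{3/2}/(2T)\ge T^{-3}.\tag{A.3}$$

**The list.** Initially, all indices $j\le J$ are active. In round $i=0,\dots,I-1$, choose a hash $h$ into $M_i$ buckets and two sign maps $s,s'$. For each bucket, apply one of the following five actions to all its active indices:

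- leave them active;
- for one common $\chi\in\{\pm1\}$, set $(t_j,t_j'):=(\chi s(j),0)$ and deactivate them;
- for one common $\chi\in\{\pm1\}$, set $(t_j,t_j'):=(0,\chi s'(j))$ and deactivate them.

After the last round, choose one more sign map $s$ and set $(t_j,t_j'):=(s(j),0)$ for the indices that are still active.

Let $\mathcal S$ be the set of all possible outputs. Since $\sum_iM_i=O(T)$, there are at most $T^{O(\log T)}5^{O(T)}=2^{O(T)}$ sequences of choices.

**A good sequence of choices.** The *mass* of a set of indices is the sum of $\|y_j\|^2+\|y_j'\|^2$ over the set. We keep the active mass before round $i$ at most $\mu_i$. This holds for $i=0$ by assumption.

In round $i$, draw $h,s,s'$ independently. For each bucket $b$, with sums over its active indices, put

$$Y_b:=\sum s(j)y_j,\qquad Y_b':=\sum s'(j)y_j',\qquad p_b:=\sum\|y_j\|^2,\qquad p_b':=\sum\|y_j'\|^2.$$

Let $\omega_b:=p_b+p_b'$, and let $u_b$ be the shorter of $Y_b$ and $Y_b'$. Then $\omega_b\|u_b\|^2\le p_b\|Y_b'\|^2+p_b'\|Y_b\|^2$. By (A.2), pairwise independence of $h$, and (A.3),

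$$\mathbb E\sum_b\omega_b\|u_b\|^2\le2\,\mathbb E\sum_bp_bp_b'\le2\Big(T^{-3}+\frac{\mu_i^2}{M_i}\Big)\le\frac{4\mu_i^2}{M_i}.$$

Fix $h,s,s'$ for which the sum is at most this bound, and put $\Delta_i^2:=8\mu_i/M_i$. The buckets with $\|u_b\|>\Delta_i$ have total mass at most $\mu_i/2$, and we leave them active.

Apply Lemma A.3 to the other buckets. When $\chi_b\ne0$, choose the action that contributes $\chi_bu_b$ to the final sum. When $\chi_b=0$, leave the bucket active. The remaining active mass is at most

$$\tfrac78\mu_i+\tfrac18\cdot\tfrac12\mu_i=\mu_{i+1}.$$

The contribution of the round has maximum norm at most $\pi\Delta_i\le9\mu_i^{1/4}/\sqrt T$.

By (A.2), the final sign map can be chosen to contribute at most $\sqrt{\mu_I}\le1/\sqrt T$. Since $\sum_i\mu_i^{1/4}\le64$, the total is at most $577/\sqrt T$. □

*Proof of Theorem 5.* Put $T:=\lceil\log_2N\rceil$. By Theorem 2(b) with $b=4$, it is NP-hard to distinguish value $1$ from value at most $T^{-3}$. Take $J$ and $\mathcal S$ from Lemma 6.

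**Construction.** For $v\in U\cup V$, put $\lambda_v:=\deg(v)/|E|$ and $f_{v,a}:=e_{v,a}/\sqrt{\lambda_v}$. For every edge $e=(u,v)$, hash $h:\Sigma\to\{1,\dots,J\}$, pair of sign maps $s,s'$ on $\Sigma$, and $(t,t')\in\mathcal S$, form the vector

$$x=\sum_{a\in\Sigma}t_{h(\pi_e(a))}\,s(a)f_{u,a}+\sum_{b\in\Sigma}t'_{h(b)}\,s'(b)f_{v,b}.\tag{A.4}$$

We have $\|x\|^2\le2|\Sigma||E|\le\Lambda^2$, where $\Lambda:=2N$. Replace each $x$ by the $\Lambda^2T$ unit vectors

$$\frac1\Lambda\Big(x+\sqrt{\Lambda^2-\|x\|^2}\;e_{x,l}\Big),\qquad l=1,\dots,\Lambda^2T,\tag{A.5}$$

each with its own new coordinate $e_{x,l}$. This hard-margin instance has $n_0=N^{O(1)}$ points and is computable in polynomial time.

**Value $1$.** For a labeling $\ell$ that satisfies all edges, put $w^*:=\sum_v\sqrt{\lambda_v}\,e_{v,\ell(v)}$, so that $\|w^*\|^2=2$. For $x$ as in (A.4) and $j:=h(\ell(v))$,

$$\langle w^*,x\rangle=t_js(\ell(u))+t_j's'(\ell(v))\in\{\pm1\}.$$

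The two states $\pm w^*/2$ therefore give $\gamma_2^0\ge1/(2\Lambda)$.

**Value at most $T^{-3}$.** Let $w$ have any number $K$ of states, with $\|w\|\le1$. Define

$$\mathbf w(x):=(\langle w_z,x\rangle)_{z\le K},\qquad p_v(a):=\|\mathbf w(f_{v,a})\|^2,\qquad P_v:=\sum_ap_v(a).$$

The average of $P_u+P_v$ over the edges is $\sum_v\lambda_vP_v\le1$. Hence at least half of the edges are *light*, meaning that $P_u+P_v\le2$.

Label the vertices independently, so that each $v$ with $P_v\le2$ receives label $a$ with probability at least $p_v(a)/2$. A light edge $e=(u,v)$ is then satisfied with probability at least $\Omega_e/4$, where

$$\Omega_e:=\sum_ap_u(a)\,p_v(\pi_e(a)).$$

Since the value is at most $T^{-3}$, some light edge has $\Omega_e\le8T^{-3}$. Fix this edge, draw $h,s,s'$ independently, and put

$$y_j:=\sum_{a:\,h(\pi_e(a))=j}s(a)\,\mathbf w(f_{u,a}),\qquad y_j':=\sum_{b:\,h(b)=j}s'(b)\,\mathbf w(f_{v,b}).$$

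By (A.2) and pairwise independence of $h$,

$$\mathbb E\sum_j\big(\|y_j\|^2+\|y_j'\|^2\big)\le2,\qquad\mathbb E\sum_j\|y_j\|^2\|y_j'\|^2\le\Omega_e+\frac{P_uP_v}J\le9T^{-3}.$$

By Markov's inequality, there is an outcome in which the first sum is at most $9$ and the second is at most $81T^{-3}$. Lemma 6, applied to $y_j/3$ and $y_j'/3$, now gives a vector $x$ of the form (A.4) with $\|\mathbf w(x)\|_\infty\le1800/\sqrt T$.

Since $\sum_l\|\mathbf w(e_{x,l})\|^2\le1$, some $l$ has $\|\mathbf w(e_{x,l})\|\le1/(\Lambda\sqrt T)$. The corresponding point (A.5) shows that, for every $K$,

$$\gamma_K^0\le\frac{1801}{\Lambda\sqrt T}.$$

**Passing to $m$.** Let $n:=N^p$, where the absolute constant $p$ is an integer large enough that $n^{1/4}\ge\max\{4n_0,\Lambda\sqrt T\}$. Put $m:=m(n)$ and $r:=\min\{m,\lceil n^{3/4}\rceil\}$. Then $rn_0\le n/2$ and $\sqrt{m-r}\le rn^{-1/4}$.

Apply Lemma A.2 and set $\gamma:=r/(2\Lambda m)$. Value $1$ gives $\gamma_2\ge\gamma$. Value at most $T^{-3}$ gives

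$$\gamma_\infty\le\frac rm\cdot\frac{1802}{\Lambda\sqrt T}=\frac{3604\,\gamma}{\sqrt T}.$$

Since $T\ge(\log_2n)/p$, the theorem follows. □
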